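# The Approximation Threshold of Flat Minima in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Several training methods reduce the trace of the Hessian along the set of global minima. However, it has not been known how flat a minimum an efficient method can reach, even for linear networks fitted to linear measurements. With two layers, the flattest minimum solves a convex program. With $L\ge3$ layers, the best known guarantee is that nuclear norm minimization comes within a factor $\kappa=\frac{1+\delta}{1-\delta}$ of the least trace, where $\delta$ is the restricted isometry constant of the data. In this paper, we show that the optimal factor is $\kappa^{1-2/L}$, for every depth and every $\delta$. First, we give a regularizer that captures the least trace to within this factor and can be minimized in polynomial time. We then prove that any smaller factor is NP-hard to achieve, at any width and under restricted isometry of nearly linear order. Without restricted isometry, both the least trace and the least top eigenvalue of the Hessian are NP-hard to approximate within exponential factors from depth three on.

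## 1 Introduction

An overparameterized network fits its data in many ways, and the training method selects one of them. For stochastic gradient descent with label noise, the selection is governed by the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). The same holds for sharpness-aware minimization with batch size one (Wen et al., 2023). These results describe a local drift towards flatter minima. Studies of generalization often go further and analyze the globally flattest minimum, which raises the question of whether that minimum can be found.

Linear networks fitted to linear measurements isolate this question, since finding some global minimum only requires solving a linear system. Ding et al. (2024) showed that with two layers, the least trace is exactly a weighted nuclear norm of the end-to-end matrix. Gatmiry et al. (2023) showed that at any depth it is a power of the nuclear norm, up to a factor $1\pm\delta$, if the measurements satisfy the restricted isometry property (RIP). They left open whether deeper networks also admit an exact closed form, and what happens without RIP. Since the objective is so close to convex, one might hope that a better convex surrogate would remove the error.

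We determine how much of this error can be removed. The contributions of the first and last layers can be handled exactly, which lowers the approximation factor from $\kappa$ to $\kappa^{1-2/L}$. Each of the $L-2$ inner layers costs a factor $\kappa^{1/L}$ that no polynomial-time algorithm can recover, unless P = NP. In particular, the tractable exact formula for two layers has no counterpart at any larger depth, however small $\delta>0$ is.

## 2 Problem Setting and Motivation

Let $w=(W_1,\dots,W_L)$, where $W_k\in\mathbb R^{d_k\times d_{k-1}}$. Write $W_{k:j}=W_k\cdots W_j$, with empty products equal to $I$, and let $M_w=W_{L:1}$. Given rational measurement matrices $A_i$ and labels $y_i$, the loss is

$$\ell(w)=\tfrac12\sum_{i=1}^n\big(\langle A_i,M_w\rangle-y_i\big)^2 .$$

Let $\mathcal M=\{M:\langle A_i,M\rangle=y_i\text{ for all } i\}$. We always assume the following.

**A1** The set $\mathcal M$ is nonempty, and every hidden width is at least $\min\{d_0,d_L\}$.

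The global minima are then the networks with $M_w\in\mathcal M$. Denoting the Hessian of $\ell$ by $H_w$, we define the induced regularizer and the least trace as

$$F(M)=\inf_{w:\,M_w=M}\operatorname{tr}H_w,\qquad F^*=\inf_{M\in\mathcal M}F(M).$$

To express the trace, let

$$P_k=W_{L:k+1}W_{L:k+1}^T,\qquad Q_k=W_{k:1}^TW_{k:1},\qquad S(P,Q)=\sum_i\operatorname{tr}(A_i^TPA_iQ).$$

We call $s_k=S(P_k,Q_{k-1})$ the *cost* of layer $k$. Note that $P_L=I$ and $Q_0=I$. The form $S$ is bilinear, and

$$S(ff^T,gg^T)=\sum_i\langle A_i,fg^T\rangle^2. \tag{1}$$

We say that a pair $(P,Q)$ *dominates* $M$ if $\begin{pmatrix}P&M\\M^T&Q\end{pmatrix}\succeq0$. For square $M$ and any orthogonal projection $T$, this implies

$$\operatorname{tr}(TP)\operatorname{tr}(TQ)\ge\big(\operatorname{tr}(TM)\big)^2. \tag{2}$$

The next two lemmas, along with (2), are proved in App. I.

**Lemma 1 (Layer costs).**

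i. *Every network satisfies*
$$\operatorname{tr}H_w=\sum_{k=1}^Ls_k\ge L\Big(\prod_{k=1}^Ls_k\Big)^{1/L}. \tag{3}$$
*If all $s_k>0$, then rescaling the layers achieves equality without changing $M_w$ or $\prod_ks_k$.*

ii. *For $1\le k<L$, the pair $(P_k,Q_k)$ dominates $M_w$.*

iii. *Let $M=X_kY_k$, $1\le k<L$, be factorizations of inner dimension $\operatorname{rank}M$. Then some network has $M_w=M$, $P_k=X_kX_k^T$ and $Q_k=Y_k^TY_k$ for all these $k$.*

A cost pairs $P_k$ with $Q_{k-1}$, whereas the end-to-end matrix constrains $P_k$ together with $Q_k$. Multiplying the costs lets us regroup these factors and obtain bounds that hold for every factorization. This technique is due to Mulayoff and Michaeli (2020) for the top eigenvalue, and Gatmiry et al. (2023) applied it to the trace.

With two layers, one argument of each cost is the identity, and the problem is convex. For the trace, this was shown by Ding et al. (2024).

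**Lemma 2 (Two layers).** *For $L=2$, minimizing either $\operatorname{tr}H_w$ or $\lambda_{\max}(H_w)$ over the global minima is equivalent to a semidefinite program of polynomial size.*

## 3 Warm-Up: Diagonal Targets

A third layer introduces a cost with two free arguments. To see the effect, consider data that force $M_w$ to be diagonal, while the layers remain arbitrary matrices.

Take an instance of 1-in-3 SAT, which asks for an assignment that makes exactly one of the three literals in each clause true. This problem is NP-complete (Schaefer, 1978). Index both the input and the output coordinates by the $d$ literals, and let $\bar a$ be the negation of $a$. Fix an integer $\omega\ge1$, and use the following $n$ measurements.

- For each ordered pair $a\ne b$, measure $e_ae_b^T$ with label $0$. If $b=\bar a$, multiply this matrix by $\omega$.
- For each set $C$ that is a clause or a pair $\{a,\bar a\}$, measure $\mathbf 1_C\mathbf 1_C^T$ with label $1$.

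Then $\mathcal M$ consists of the matrices $\operatorname{diag}(z)$ with $\sum_{a\in C}z_a=1$ for every $C$. If this linear system has no solution, the instance is unsatisfiable, so we may assume A1.

Suppose that $z\in\{0,1\}^d$ is a solution, and set every layer to $\operatorname{diag}(z)$, padded with zeros. The measurement $\omega e_ae_{\bar a}^T$ contributes $\omega^2z_az_{\bar a}=0$ to each inner cost. Hence the inner costs lie in $[1,9n]$, while $s_1,s_L\in[1,9n\omega^2]$. By Lemma 1,

$$F^*\le9nL\,\omega^{4/L}. \tag{4}$$

Suppose instead that there is no Boolean solution, and let $M_w=\operatorname{diag}(z)\in\mathcal M$. Some variable must have both $|z_a|\ge\frac13$ and $|z_{\bar a}|\ge\frac13$. Otherwise, rounding $z$ would change each clause sum by less than one and give a Boolean solution. Let $a_0,\dots,a_L$ alternate between $a$ and $\bar a$. Keeping one measurement in each cost and using (2), we get

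$$\prod_{k=1}^Ls_k\ge\prod_{k=1}^L\omega^2(P_k)_{a_ka_k}(Q_{k-1})_{a_{k-1}a_{k-1}}=\omega^{2L}\prod_{k=1}^{L-1}(P_k)_{a_ka_k}(Q_k)_{a_ka_k}\ge\frac{\omega^{2L}}{9^{L-1}}.$$

Thus $F^*\ge L\omega^2/9$, which exceeds (4) by a factor of at least $\omega^{2/3}/(81n)$ when $L\ge3$.

At a global minimum, $H_w$ is positive semidefinite of rank at most $n$, so $\operatorname{tr}H_w/n\le\lambda_{\max}(H_w)\le\operatorname{tr}H_w$. Since $\omega$ may have polynomially many bits, we have proved the following.

**Proposition 1.** *Fix $L\ge3$ and $c>0$. For $d\times d$ measurements of rank one, it is NP-hard to approximate the infimum of $\operatorname{tr}H_w$, or of $\lambda_{\max}(H_w)$, over the global minima within a factor $2^{d^c}$.*

A minimum is linearly stable for gradient descent when the step size is at most $2/\lambda_{\max}(H_w)$ (Wu et al., 2018). The largest step size admitting a stable global minimum is therefore equally hard to approximate.

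This example uses badly scaled data, and its gap disappears when $\omega$ is a constant. We next turn to well-conditioned data, which require a different construction.

## 4 Main Results

Fix $\kappa>1$. We consider the following assumption.

**A2** For some $\alpha>0$, every matrix $X$ of rank one satisfies
$$\alpha\|X\|_F^2\le\sum_i\langle A_i,X\rangle^2\le\kappa\alpha\|X\|_F^2. \tag{5}$$

Up to scaling, this is RIP of order one with $\kappa=\frac{1+\delta}{1-\delta}$, as assumed by Gatmiry et al. (2023, Theorem 1). Their bounds imply that a suitable factorization of the nuclear norm minimizer has trace at most $\kappa F^*$.

We start with a more accurate description of $F$. Let $B_y=(\sum_iA_iA_i^T)^{1/2}$ and $B_x=(\sum_iA_i^TA_i)^{1/2}$, which are the rescaling matrices of Ding et al. (2024) up to normalization. For $L\ge3$, define

$$R(M)=\|B_yM\|_*\,\|M\|_*^{L-3}\,\|MB_x\|_* ,$$

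where $\|\cdot\|_*$ is the nuclear norm. The next two theorems are proved in App. II.

**Theorem 1 (Induced regularizer).** *Assume A1 and A2, and let $L\ge3$. Then for every $M$,*
$$L\,\alpha^{1-2/L}R(M)^{2/L}\le F(M)\le\kappa^{1-2/L}\cdot L\,\alpha^{1-2/L}R(M)^{2/L}.$$

The function $R$ need not be convex. However, it involves only three norms at any depth, which is enough to minimize it efficiently.

**Theorem 2 (Algorithm).** *Let $L\ge3$.*

i. *Under A1 and A2, a global minimum with $\operatorname{tr}H_w\le(1+\varepsilon)\kappa^{1-2/L}F^*$ can be computed in time polynomial in the input size, $L$ and $1/\varepsilon$.*

ii. *For every $c<\kappa$, there are data satisfying A1 and A2 whose unique nuclear norm minimizer $M$ has $F(M)>cF^*$.*

By part (ii), the improvement cannot come from a better analysis of the nuclear norm. Our main result is that no further improvement is possible.

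**Theorem 3 (Matching hardness).** *Fix $L\ge3$, $\kappa>1$ and $1\le c<\kappa^{1-2/L}$. Under A1 and A2, it is NP-hard to approximate $F^*$ within a factor $c$. For any fixed $\varepsilon\in(0,1)$, this remains true for $d\times d$ measurements such that:*

i. *the bounds (5) hold for all matrices of rank at most $d^{1-\varepsilon}$;*

ii. *all nonzero eigenvalues of the operator $X\mapsto\sum_i\langle A_i,X\rangle A_i$ lie in $[1,\kappa]$.*

The trace of a given network is easy to evaluate, so finding a global minimum of trace at most $cF^*$ is NP-hard as well. This holds for arbitrarily wide hidden layers. By part (ii), it holds even when the underlying least squares problem is almost perfectly conditioned.

Theorem 3 also shows that Theorem 1 is optimal among tractable descriptions of $F$. Suppose that $\tilde F\le F\le c\tilde F$ for all data satisfying A2, with $c<\kappa^{1-2/L}$. Then the minimum of $\tilde F$ over $\mathcal M$ cannot be computed to every fixed relative accuracy in polynomial time, unless P = NP.

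**Remark:** Theorem 3 does not exclude a closed form for $F$ that is hard to minimize. It is also a worst-case statement. The interpolating matrices in our instances have rank above the order of the RIP, so there is no conflict with low-rank recovery guarantees.

## 5 Proof of Theorem 3

Fix a rational $\beta\in(1,\kappa)$. We design measurements for which an inner layer essentially pays

$$\phi(P,Q)=\beta\operatorname{tr}P\operatorname{tr}Q-(\beta-1)\operatorname{tr}(PQ).$$

For positive semidefinite arguments of unit trace, $\phi$ equals $1$ when $P=Q$ has rank one. It is close to $\beta$ when $P$ has no large eigenvalue. We first construct an affine set for which it is hard to tell which price must be paid. We then realize this set and this cost with the same measurements.

**A hard affine set.** Split each $x\in\mathbb R^D$ into $N$ blocks $x_1,\dots,x_N$ of equal length. The next lemma follows from the smooth Label Cover reductions of Guruswami et al. (2016) and Briët et al. (2017). We derive it in App. III.

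**Lemma 3.** *For every $\gamma\in(0,1)$, given a block structure and a rational subspace $\mathcal V\subseteq\mathbb R^D$, it is NP-hard to distinguish the following cases.*

- *Yes: some $x\in\mathcal V$ has every block equal to a standard basis vector.*
- *No: every unit vector $x\in\mathcal V$ has $\|x_v\|_\infty^2\le\gamma/N$ for all but at most $\gamma N$ blocks $v$.*

Let $\mathcal Z$ be the affine set of $D\times D$ matrices $Z$ whose rows and columns lie in $\mathcal V$, and whose diagonal blocks $Z_{vv}$ are diagonal matrices of trace $1/N$. In the Yes case, $\mathcal Z$ contains $zz^T$ for the unit vector $z=x/\sqrt N$. In the No case, the higher price cannot be avoided, even with matrices that are indefinite or factorizations that are unbalanced (see App. IV).

**Lemma 4.** *For every $\xi\in(0,1)$ there is $\gamma=\gamma(L,\beta,\xi)>0$ such that the following holds in the No case. If the pairs $(P_k,Q_k)$, $1\le k<L$, all dominate some $Z\in\mathcal Z$, then*
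$$\Lambda:=\operatorname{tr}P_1\cdot\prod_{k=2}^{L-1}\phi(P_k,Q_{k-1})\cdot\operatorname{tr}Q_{L-1}\ge(1-\xi)\beta^{L-2}.$$

**Lifting.** Fix $\xi$, and take an instance of Lemma 3 with the corresponding $\gamma$. Fix an integer $t\ge2$ with $\beta\frac{t+1}{t-1}\le\kappa$. Padding the blocks with coordinates on which $\mathcal V$ vanishes, we may assume that $D\ge t$. Set

$$q=(tD^t)^{\lceil1/\varepsilon\rceil},\qquad\mathbb R^d=(\mathbb R^D)^{\otimes t}\otimes\mathbb R^q.$$

Then $d$ is polynomial in $D$, and $d^{1-\varepsilon}\le q/t$. A $d\times d$ matrix has $t$ row indices and $t$ column indices in $[D]$, and one of each in $[q]$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ that symmetrizes the first $t$ factors. Let $\overline X\in\mathbb R^{D\times D}$ be the partial trace of $\Pi X\Pi$ over all factors but the first:

$$\overline X=\sum_{j=1}^{d/D}(I_D\otimes e_j)^T\,\Pi X\Pi\,(I_D\otimes e_j).$$

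This map is a sum of congruences, so it preserves domination. Moreover, $\operatorname{tr}\overline P\le\operatorname{tr}P$ for $P\succeq0$, and $\overline I\preceq(d/D)I$.

Our interpolating matrices will be

$$\mathcal M=\big\{Y\otimes I_q:\ Y\text{ is invariant under all permutations of its }2t\text{ indices},\ \ \overline{Y\otimes I_q}\in\mathcal Z\big\}.$$

In the Yes case, this affine set contains $M^\circ=(zz^T)^{\otimes t}\otimes I_q/q$. If Gaussian elimination finds it empty, we answer No. Otherwise, let $\mathcal N=\mathcal M-\mathcal M$ be its direction space, and let $\mathcal P$ be the orthogonal projection onto $\mathcal N$.

An element of $\mathcal N$ with unit Frobenius norm has spectral norm at most $q^{-1/2}$. Hence

$$\|\mathcal PX\|_F^2\le\|X\|_*^2/q\le\|X\|_F^2/t\qquad\text{if }\operatorname{rank}X\le d^{1-\varepsilon}. \tag{6}$$

**The measurements.** Let $X^\sharp$ be obtained from $X$ by exchanging the first row index with the first column index. Define $\Gamma(X)=\Pi(\Pi X\Pi)^\sharp\Pi$. This operator has the following properties (see App. V).

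**Lemma 5.** *The operator $\Gamma$ is self-adjoint, has spectrum in $[-1/t,1]$, and fixes every element of $\mathcal N$. For all vectors $f,g$,*
$$\langle fg^T,\Gamma(fg^T)\rangle=\operatorname{tr}\big(\overline{ff^T}\;\overline{gg^T}\big).$$

Now define
$$\mathcal S=\beta\,\mathrm{Id}-(\beta-1)\Gamma-\mathcal P.$$

By Lemma 5, $\mathcal S$ vanishes on $\mathcal N$, and its spectrum on $\mathcal N^\perp$ lies in $[1,\beta(1+1/t)]$. By (6), $\langle X,\mathcal SX\rangle\ge(1-1/t)\|X\|_F^2$ whenever $\operatorname{rank}X\le d^{1-\varepsilon}$. Thus, measurements satisfying

$$\sum_i\langle A_i,X\rangle^2=\langle X,\mathcal SX\rangle\qquad\text{for all }X$$

have properties (i) and (ii) of the theorem, and in particular satisfy A2.

Such measurements can be computed in polynomial time. An $LDL^T$ decomposition writes the rational form $\mathcal S$ as a sum of squares with positive rational coefficients. Each coefficient $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$.

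Finally, pick a rational $M_0\in\mathcal M$ and set $y_i=\langle A_i,M_0\rangle$. Since $\ker\mathcal S=\mathcal N$, the set of interpolating matrices is exactly $\mathcal M$.

**The gap.** Put $S_0(P,Q)=\beta\operatorname{tr}P\operatorname{tr}Q-(\beta-1)\operatorname{tr}(\overline P\,\overline Q)$. For $P,Q\succeq0$ we have $S_0(P,Q)\ge\operatorname{tr}P\operatorname{tr}Q$. Therefore, (1), (6), Lemma 5 and bilinearity give

$$(1-1/t)\,S_0(P,Q)\le S(P,Q)\le S_0(P,Q). \tag{7}$$

The properties of the partial trace, together with $D\ge t$, also give

$$S_0(P,Q)\ge\phi(\overline P,\overline Q),\qquad(1-1/t)\beta d\operatorname{tr}\overline P\le S_0(P,I)=S_0(I,P)\le\beta d\operatorname{tr}P. \tag{8}$$

In the Yes case, $M^\circ$ is positive semidefinite, so Lemma 1(iii) provides a global minimum with $P_k=Q_k=M^\circ$ for $1\le k<L$. Here $\operatorname{tr}M^\circ=1$ and $\overline{M^\circ}=zz^T$. Each inner cost is thus at most $1$, and $s_1,s_L\le\beta d$. All costs are positive, so Lemma 1(i) yields

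$$F^*\le L(\beta d)^{2/L}. \tag{9}$$

In the No case, take any global minimum, of any width. The pairs $(\overline{P_k},\overline{Q_k})$ dominate $\overline{M_w}\in\mathcal Z$. Combining (3), (7), (8) and Lemma 4, we obtain

$$\operatorname{tr}H_w\ge L(\beta d)^{2/L}\Big[(1-1/t)^{L+2}(1-\xi)\,\beta^{L-2}\Big]^{1/L}. \tag{10}$$

The ratio of (10) to (9) exceeds $c$ once $\beta$ is close enough to $\kappa$, $t$ is large enough, and $\xi$ is small enough. These constants do not depend on the instance, so the reduction runs in polynomial time. ∎

## 6 Related Work

**Flat minima of linear networks.** Mulayoff and Michaeli (2020) computed the least top eigenvalue of the Hessian for regression with white inputs. Fang et al. (2026) extended the formula to arbitrary input covariances, including singular ones. In that setting, every output is observed for every input. Proposition 1 shows that no efficiently computable formula covers general rank-one measurements, unless P = NP. The closest works to ours are Ding et al. (2024) and Gatmiry et al. (2023). Theorem 1 combines the rescaling matrices of the former with the product bound of the latter, by choosing a different factorization at each hidden layer. We are not aware of an earlier hardness result for the flattest minimum of a linear network.

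**Complexity of selecting a minimum.** Ahn et al. (2024) give efficient algorithms for reaching approximately stationary points of the trace on the set of minima. Our results concern the global optimum. For weight decay, depth $L\ge3$ induces a Schatten quasi-norm of exponent $2/L<1$, and minimizing the vector analogue is NP-hard (Ge et al., 2011). That penalty is far from convex, whereas $F$ is within a factor $1\pm\delta$ of a convex function. The parameter search in Theorem 2 is a standard device in multiplicative programming (Konno and Kuno, 1992).

**Hardness techniques.** Smooth Label Cover was introduced by Khot (2002). Its encoding as a subspace, and the decoding argument in App. III, come from Guruswami et al. (2016) and Briët et al. (2017). Expressing $\operatorname{tr}(PQ)$ through an exchange of indices is the swap test of quantum information, and symmetrizing over copies is a known way to sharpen it (Buhrman et al., 2001). Optimizing general biquadratic forms is known to be NP-hard (Gurvits, 2003). Our setting adds two requirements: the same nearly isometric operator must define both the objective and the constraints, and the lower bound must hold for every factorization.

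## 7 Conclusion

For depth-$L$ linear networks under RIP, the least Hessian trace can be approximated in polynomial time within any factor above $\kappa^{1-2/L}$, and within no smaller factor unless P = NP. Thus, from three layers on, no efficient training method can be guaranteed to reach a flattest minimum on the basis of RIP alone. Such a guarantee needs further structure, such as a low-rank target or random measurements. The corresponding threshold for the top eigenvalue on well-conditioned data remains open.

# Supplementary Material

## I Proofs of Lemmas 1 and 2

**Inequality (2).** If $(P,Q)$ dominates $M$, then $\begin{pmatrix}e^TPe&e^TMe\\e^TMe&e^TQe\end{pmatrix}\succeq0$ for every vector $e$. Sum these matrices over an orthonormal basis of the range of $T$, and take the determinant.

**Proof of Lemma 1.** (i) Each prediction $\langle A_i,M_w\rangle$ is affine in any single weight. Hence $\operatorname{tr}H_w$ is the sum of the squared norms of the gradients of the predictions. The gradient with respect to $W_k$ is $W_{L:k+1}^TA_iW_{k-1:1}^T$, and its squared norm is $\operatorname{tr}(A_i^TP_kA_iQ_{k-1})$. This gives the identity in (3), and AM–GM gives the inequality.

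Replacing each $W_k$ by $c_kW_k$, where $\prod_kc_k=1$, replaces $s_k$ by $s_k/c_k^2$. The choice $c_k^2=s_k/(\prod_js_j)^{1/L}$ makes all costs equal.

(ii) The block matrix equals $GG^T$, where $G$ stacks $W_{L:k+1}$ on top of $W_{k:1}^T$.

(iii) Each $Y_k$ has full row rank and the same row space as $M$. Set $W_1=Y_1$, $W_k=Y_kY_{k-1}^+$ for $1<k<L$, and $W_L=X_{L-1}$. By induction, $W_{k:1}=Y_k$. Then $W_{L:k+1}Y_k=M=X_kY_k$, which gives $W_{L:k+1}=X_k$. Finally, pad the layers with zeros to the prescribed widths. ∎

**Proof of Lemma 2.** At a global minimum, $H_w$ has the same nonzero eigenvalues as the Gram matrix of the prediction gradients. This matrix is $G(P_1,Q_1)$, where

$$G(P,Q)_{ij}=\operatorname{tr}(A_i^TPA_j)+\operatorname{tr}(A_iQA_j^T).$$

The map $G$ is linear, and it is monotone in the semidefinite order. Minimizing its trace or top eigenvalue, over $M\in\mathcal M$ and pairs $(P,Q)$ dominating $M$, is a semidefinite program. By Lemma 1(ii), it is a relaxation of our problem.

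Conversely, a feasible point can be written as $M=XY$, $P=XX^T$, $Q=Y^TY$. Let $T$ project onto the range of $Y$. Let the columns of $O$ be an orthonormal basis of the row space of $XT$, which has dimension $\operatorname{rank}M$. Then $W_2=XO$ and $W_1=O^TY$ satisfy $W_2W_1=M$, $P_1\preceq P$ and $Q_1\preceq Q$. Hence the relaxation is exact. ∎

## II Proofs of Theorems 1 and 2

### II.1 The Induced Regularizer

By (1), A2 and bilinearity, all $P,Q\succeq0$ satisfy

$$\alpha\operatorname{tr}P\operatorname{tr}Q\le S(P,Q)\le\kappa\alpha\operatorname{tr}P\operatorname{tr}Q.$$

Also, $S(P,I)=\operatorname{tr}(B_y^2P)$ and $S(I,Q)=\operatorname{tr}(B_x^2Q)$. In particular, $B_y$ and $B_x$ are invertible, with condition numbers at most $\sqrt\kappa$.

Applying the two-sided bound to the inner layers only, we get $\alpha^{L-2}J\le\prod_ks_k\le(\kappa\alpha)^{L-2}J$, where

$$J=\big[\operatorname{tr}(B_y^2P_1)\operatorname{tr}Q_1\big]\prod_{k=2}^{L-2}\big[\operatorname{tr}P_k\operatorname{tr}Q_k\big]\;\big[\operatorname{tr}P_{L-1}\operatorname{tr}(B_x^2Q_{L-1})\big].$$

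The inequality $\|X\|_F\|Y\|_F\ge\|XY\|_*$, applied to each bracket, gives $J\ge R(M)^2$. Together with (3), this proves the lower bound.

For the upper bound, the case $M=0$ is trivial. Otherwise, each bracket is minimized by a factorization of inner dimension $\operatorname{rank}M$. For the first bracket, take a compact SVD $B_yM=U\Sigma V^T$, and set $X_1=B_y^{-1}U\Sigma^{1/2}$ and $Y_1=\Sigma^{1/2}V^T$. For the middle brackets use the SVD of $M$ in the same way, and for the last use that of $MB_x$. Lemma 1(iii) realizes all these factorizations in one network, which therefore has $J=R(M)^2$. Rescaling it as in Lemma 1(i) completes the proof of Theorem 1. ∎

### II.2 The Algorithm

If all labels vanish, return the zero network. Otherwise, define for $a,b>0$ the norm

$$h_{a,b}(M)=\frac{(ab)^{1/(L-1)}}{L-1}\left(\frac{\|B_yM\|_*}{a}+\frac{\|MB_x\|_*}{b}+(L-3)\|M\|_*\right).$$

By AM–GM, $h_{a,b}(M)^{L-1}\ge R(M)$. Equality holds at $a(M)=\|B_yM\|_*/\|M\|_*$ and $b(M)=\|MB_x\|_*/\|M\|_*$. These two numbers lie between the extreme singular values of $B_y$ and of $B_x$, respectively.

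Cover both ranges by geometric grids of ratio $1+\eta$. For each grid pair $(a,b)$, minimize $h_{a,b}$ over $\mathcal M$ to within a factor $(1+\eta)^{1/(L-1)}$. Let $\hat M$ be the solution with the least objective value.

Let $M^\star$ minimize $R$ over $\mathcal M$. For some grid pair, both $a/a(M^\star)$ and $b/b(M^\star)$ lie in $[1,1+\eta]$. This pair satisfies $h_{a,b}(M^\star)^{L-1}\le(1+\eta)^2R(M^\star)$. Hence $R(\hat M)\le(1+\eta)^3R(M^\star)$. By App. II.1, the network constructed there from $\hat M$ has trace at most $(1+\eta)^{6/L}\kappa^{1-2/L}F^*$.

There are $O((1+\eta^{-1}\log\kappa)^2)$ grid pairs. Each requires minimizing a norm that is within a factor $\operatorname{poly}(d_0,d_L,\kappa)$ of a known multiple of the Frobenius norm. The ellipsoid method does this in polynomial time.

Finite precision does not affect interpolation. We use a rational parametrization of $\mathcal M$ and a rational rank factorization $\hat M=XY$. Each factorization in App. II.1 has the form $(XG_k^{-1})(G_kY)$, and it suffices to round the matrices $G_k$, including the scale factors, to polynomially many bits. Taking $\eta$ to be a small multiple of $\varepsilon$ proves Theorem 2(i). ∎

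### II.3 The Nuclear Norm Can Lose a Factor $\kappa$

Fix a rational $\beta\in(\max\{1,c\},\kappa)$, let $q$ be large, and set $d=q^2$. Let $E$ and $E'$ be diagonal projections onto two disjoint sets of $q$ coordinates. Put $\omega_{ab}=\beta$ if $a$ or $b$ belongs to the first set, and $\omega_{ab}=1$ otherwise. Write $\langle X,Y\rangle_\omega=\sum_{a,b}\omega_{ab}X_{ab}Y_{ab}$ and $\Delta=E-(1+1/q)E'$. Choose measurements and labels with

$$\sum_i\langle A_i,X\rangle^2=\|X\|_\omega^2-\frac{\langle X,\Delta\rangle_\omega^2}{\|\Delta\|_\omega^2},\qquad y_i=\langle A_i,E\rangle .$$

For $X$ of rank one, the subtracted term is at most $2\beta^2\|X\|_F^2/q$. Thus A2 holds for large $q$, and

$$S(P,Q)=(1-O(1/q))\sum_{a,b}\omega_{ab}P_{aa}Q_{bb}.$$

The interpolating matrices are $E-\theta\Delta$, $\theta\in\mathbb R$. Their nuclear norm is $q|1-\theta|+(q+1)|\theta|$, which is minimized only at $\theta=0$.

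By (2), every network with $M_w=E$ has $\operatorname{tr}(EP_k)\operatorname{tr}(EQ_k)\ge q^2$. Therefore

$$\prod_ks_k\ge(1-O(1/q))\,\beta^Ld^2q^{2L-2}.$$

For $\theta=1$, the network with $P_k=Q_k=(1+1/q)E'$ has $\prod_ks_k\le(1+O(1/q))\,d^2q^{2L-2}$. By Lemma 1(i), $F(E)/F^*\ge\beta-O(1/q)>c$ for large $q$. This proves Theorem 2(ii). ∎

## III Proof of Lemma 3

A Label Cover instance consists of a regular graph $([N],\mathcal E)$ and a map $\pi_{e,v}:[h]\to[h']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\sigma:[N]\to[h]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\sigma(u))=\pi_{e,v}(\sigma(v))$. We use the following result of Guruswami et al. (2016), also stated in Briët et al. (2017, Section 2).

**Smooth Label Cover theorem.** *For every $\zeta>0$ there is an integer $m$ such that, for every $\eta>0$ and suitable constants $h,h'$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

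1. *For every vertex $v$ and labels $a\ne b$, at most an $\eta$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(b)$.*
2. *Every preimage $\pi_{e,v}^{-1}(j)$ has at most $m$ elements.*
3. *Every set of $\mu N$ vertices spans at least $\mu^2|\mathcal E|/2$ edges.*

Choose $\zeta=\gamma^6/1024$, which determines $m$. Then set $\nu=32m^2/\gamma^2$ and $\eta=\gamma^2/(16\nu^2)$. Let $D=Nh$, and let $\mathcal V$ consist of the vectors satisfying

$$\sum_{a\in\pi_{e,u}^{-1}(j)}x_{u,a}=\sum_{b\in\pi_{e,v}^{-1}(j)}x_{v,b}\qquad\text{for all }e=\{u,v\}\text{ and }j\in[h']. \tag{S1}$$

If a labeling satisfies all edges, its indicator vector lies in $\mathcal V$. This gives the Yes case.

Now suppose that the No condition fails. We construct a labeling that satisfies a $\zeta$ fraction of the edges. After scaling, some $x\in\mathcal V$ with $\|x\|^2=N$ has $\|x_v\|_\infty>\sqrt\gamma$ for more than $\gamma N$ vertices. By Markov's inequality, at least $\gamma N/2$ of these vertices also have $\|x_v\|^2\le2/\gamma$. Call this set $U$. By property 3, it spans at least $\gamma^2|\mathcal E|/8$ edges.

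For $v\in U$, define a long list and a short list of labels:

$$\mathcal L_v=\{a:|x_{v,a}|\ge\sqrt\gamma/(4m)\},\qquad\mathcal L'_v=\{a:|x_{v,a}|\ge\sqrt\gamma/2\}.$$

Their sizes are at most $\nu$ and $8/\gamma^2$, respectively. Call an edge inside $U$ *clean* if both of its maps are injective on the corresponding long lists. By property 1, at most $2|\mathcal E|\cdot\eta\nu^2/2=\gamma^2|\mathcal E|/16$ edges inside $U$ are not clean. Hence at least $\gamma^2|\mathcal E|/16$ edges are clean.

Let $e=\{u,v\}$ be clean. Pick $a$ with $|x_{u,a}|>\sqrt\gamma$, and let $j=\pi_{e,u}(a)$. On each side of (S1), at most one term comes from the long list. By property 2, the other terms sum to at most $\sqrt\gamma/4$ in absolute value. The left side therefore exceeds $3\sqrt\gamma/4$ in absolute value, which forces some $b\in\mathcal L'_v$ to have $\pi_{e,v}(b)=j$.

Label each vertex of $U$ independently and uniformly from its short list, and label the other vertices arbitrarily. Each clean edge is satisfied with probability at least $\gamma^4/64$. The expected fraction of satisfied edges is thus at least $\zeta$. ∎

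## IV Proof of Lemma 4

Let $K=\beta^{(L-2)/2}$. Choose $0<\tau\le1/(16K^2)$ such that

$$(1-8K^2\tau)^{L-2}(1-\tau)^{2L-2}\ge1-\xi,$$

and set $\gamma=\tau^3/(2LK^2)$. We will find a projection that removes the large eigenvalues of all the $P_k$, while keeping almost all of the trace of $Z$.

**Projections do not increase $\phi$.** For vectors $f,g$,

$$\phi(ff^T,gg^T)=\|f\|^2\|g\|^2+\tfrac{\beta-1}{2}\|fg^T-gf^T\|_F^2.$$

Neither term increases when the same orthogonal projection $T$ is applied to $f$ and $g$. By bilinearity, all $P,Q\succeq0$ satisfy

$$\phi(P,Q)\ge\phi(TPT,TQT),\qquad\phi(P,Q)\ge\operatorname{tr}P\operatorname{tr}Q. \tag{S2}$$

**Normalization.** Compressing all $P_k$ and $Q_k$ to $\mathcal V$ preserves domination of $Z$, and by (S2) it does not increase $\Lambda$. We may thus assume that their ranges lie in $\mathcal V$.

Replacing $(P_k,Q_k)$ by $(cP_k,Q_k/c)$ with $c>0$ preserves both domination and $\Lambda$. The traces are positive by (2), so we may assume that $\operatorname{tr}P_k=\operatorname{tr}Q_k=\rho_k$. Domination gives $|Z_{ii}|\le\sqrt{(P_k)_{ii}(Q_k)_{ii}}$, and hence

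$$1=\operatorname{tr}Z\le\sum_{i=1}^D|Z_{ii}|\le\rho_k. \tag{S3}$$

By (S2), $\Lambda\ge\prod_k\rho_k^2$. If some $\rho_k>K$, then $\Lambda>\beta^{L-2}$ and we are done. Assume from now on that $\rho_k\le K$ for all $k$.

**The projection.** From orthonormal eigenbases of $P_1,\dots,P_{L-1}$, collect the vectors $x^1,\dots,x^J$ whose eigenvalues exceed $\tau$. These are unit vectors in $\mathcal V$, and $J\le LK/\tau$.

Call a block $v$ *good* if $\|x^j_v\|_\infty^2\le\gamma/N$ for all $j$. By the No condition, at most $J\gamma N$ blocks are not good. Let $G_v=\sum_jx_v^j(x_v^j)^T$. For good $v$, let $T_v$ project onto the eigenspaces of $G_v$ with eigenvalue at most $\tau/N$. For all other $v$, let $T_v=0$. Let $T$ be the block diagonal projection with blocks $T_v$.

We have $\|T_vx_v^j\|^2\le\|T_vG_vT_v\|_2\le\tau/N$, so $\|Tx^j\|^2\le\tau$ for every $j$. Splitting the spectrum of $P_k$ at $\tau$ gives

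$$\|TP_kT\|_2\le\tau+\tau\operatorname{tr}P_k\le2K\tau. \tag{S4}$$

For good $v$ we have $0\preceq I-T_v\preceq(N/\tau)G_v$, so the diagonal entries of $I-T_v$ lie in $[0,J\gamma/\tau]$. Since $Z_{vv}$ is diagonal with trace $1/N$, (S3) yields

$$\operatorname{tr}(TZ)=\sum_{v\text{ good}}\Big(\frac1N-\operatorname{tr}\big((I-T_v)Z_{vv}\big)\Big)\ge1-J\gamma-\frac{KJ\gamma}{\tau}\ge1-\tau. \tag{S5}$$

**Multiplying the costs.** Let $a_k=\operatorname{tr}(TP_k)$ and $b_k=\operatorname{tr}(TQ_k)$. By (2) and (S5), $a_kb_k\ge(1-\tau)^2$. Since $b_k\le K$, this implies $a_k\ge1/(4K)$. Using (S2) and (S4), we get

$$\phi(P_k,Q_{k-1})\ge\beta(a_k-2K\tau)\,b_{k-1}\ge\beta(1-8K^2\tau)\,a_kb_{k-1}.$$

Also, $\operatorname{tr}P_1\ge a_1$ and $\operatorname{tr}Q_{L-1}\ge b_{L-1}$. Multiplying these bounds and regrouping the factors,

$$\Lambda\ge\beta^{L-2}(1-8K^2\tau)^{L-2}\prod_{k=1}^{L-1}a_kb_k\ge(1-\xi)\beta^{L-2}.\qquad∎$$

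## V Proof of Lemma 5

The map $X\mapsto X^\sharp$ is a self-adjoint isometry, and $X\mapsto\Pi X\Pi$ is an orthogonal projection. Hence $\Gamma$ is self-adjoint with norm at most one. Both maps fix $Y\otimes I_q$ when $Y$ is invariant under all permutations of its indices, so $\Gamma$ fixes every element of $\mathcal N$.

For the lower bound on the spectrum, let $X'=\Pi X\Pi$, so that $\langle X,\Gamma X\rangle=\langle X',X'^\sharp\rangle$. Let $X^{(j)}$ be obtained from $X'$ by exchanging the first row index with the $j$th column index. Since $X'$ is symmetric in its $t$ column indices in $[D]$, we have $\langle X',X^{(j)}\rangle=\langle X',X'^\sharp\rangle$ for every $j\le t$.

By the same symmetry, averaging $X'$ over all permutations of the first row index and these $t$ column indices gives $\frac1{t+1}\big(X'+\sum_jX^{(j)}\big)$. This averaging is an orthogonal projection, so its output has a nonnegative inner product with $X'$. Thus

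$$\|X'\|_F^2+t\,\langle X,\Gamma X\rangle\ge0,$$

and $\langle X,\Gamma X\rangle\ge-\|X\|_F^2/t$.

Finally, reshape $\Pi f$ and $\Pi g$ into $D\times(d/D)$ matrices $U$ and $V$, with rows indexed by the first tensor factor. Then $\overline{ff^T}=UU^T$ and $\overline{gg^T}=VV^T$, and

$$\langle fg^T,\Gamma(fg^T)\rangle=\sum_{a,b,i,j}U_{ai}V_{bj}U_{bi}V_{aj}=\operatorname{tr}(UU^TVV^T).\qquad∎$$
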